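# Anchor placement for semidefinite Sensor Network Localization is hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract** So and Ye proved that the semidefinite programming (SDP) relaxation of sensor network localization is exact precisely on uniquely localizable networks. They asked how many anchors are needed to reach this property, and where to put them. We study the question when the measurement graph is fixed and the anchors are chosen among its nodes. For every fixed dimension $d\ge2$ and every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish two kinds of networks with $n$ sensors. In the first kind, $n^{\varepsilon}$ new anchors give strong localizability. In the second, no choice of $n^{1-\varepsilon}$ new anchors localizes more than $\varepsilon n$ sensors. This holds even if the true positions are given and the network already has a unique realization in $\mathcal R^d$, and it survives moving every node by $n^{-\varepsilon}$. We also show that $\kappa$-connected networks in general position need $\Theta(n/\kappa)$ anchors in the worst case, for $\kappa>d$ and large $n$ divisible by $2\kappa$. Our constructions use arbitrary measurement graphs, with no unit disk restriction.

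**Keywords** Sensor network localization · Anchor placement · Semidefinite programming · Universal rigidity · Hardness of approximation

**Mathematics Subject Classification** 52C25 · 68Q17 · 90C22 · 90C35

## 1 Introduction

In the *Sensor Network Localization* problem, the nodes of a graph occupy points of $\mathcal R^d$ and the length of each edge is measured. Some nodes, the *anchors*, know their positions. The positions of the others, the *sensors*, have to be recovered. This is intractable in general [6], and a standard remedy is the SDP relaxation of Biswas and Ye [8]. So and Ye [18] showed that the relaxation is exact if and only if the network is *uniquely localizable*, meaning that it has no second realization in any dimension. They also introduced *strong localizability*, in which exactness is certified by a dual solution of maximum possible rank.

A network that fails the test can be repaired by surveying some of its sensors, which then become anchors. The first open question in [18] asks for the number and placement of the anchors that make an instance uniquely localizable. The corresponding question for unique realizability of generic networks in the plane has good answers. Fekete and Jordán [11] gave a 3-approximation algorithm, and Király and Mihálykó [15] found an exact polynomial time algorithm for rigid graphs. These algorithms make the solution unique, but they do not ensure that the relaxation finds it. To our knowledge, no hardness result or nontrivial approximation ratio was known for the question of So and Ye.

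### 1.1 Our contribution

We show that, unless P = NP, the least number of new anchors cannot be approximated within $n^{1-\varepsilon}$ in polynomial time, for any fixed $d\ge 2$ and $\varepsilon>0$. The exponent is optimal, since surveying all $n$ sensors always works. The same bound holds for strong localizability, and for the weaker goal of localizing any fixed positive fraction of the sensors. The hard networks are uniquely realizable in $\mathcal R^d$ with their $d+1$ original anchors, and the algorithm may be given the true positions. The proof covers an open set of positions, so it does not rest on any algebraic coincidence.

The main geometric step is a device with four sensors on which the relaxation imposes a prescribed linear inequality, up to a small error. With it we build networks in which choosing an anchor switches on a row of a linear program. Trilateration needs at least $n/6$ anchors on all of these networks, so the gap comes from the additional power of the SDP.

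We also find the order of the worst-case number of anchors in highly connected networks. Here we show that every bipartite graph has an open set of positions on which, for all anchor sets at once, the SDP localizes only what trilateration does. Earlier work on bipartite frameworks [10,14] concerns universal rigidity of the whole framework.

Several of our tools come from elsewhere. The duality in Sect. 3 is a version of the usual theory of stress matrices; see [2,18]. Hardness factors of the form $2^{\log^{1-\varepsilon}n}$ are classical, under quasi-polynomial reductions, for sparse solutions of linear systems [4] and for target set selection [9]. We need a larger gap together with numerical margins, and we prove the required statement in Sect. 6. That proof combines the PCP theorem [5], local distributions in the style of Sherali and Adams [17], hash trees [16], and the expanders of Guruswami, Umans and Vadhan [12]. Umans [19] earlier used dispersers to obtain polynomial gaps. Tables of small support and repeated shortening of labels also appear in recent work on lattice problems [20]. Our last step uses the polynomial argument of Balister et al. [7] for line percolation.

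### 1.2 Outline of the paper

Section 2 fixes the notation, and Sect. 3 gives the test for localizability that we use throughout. Section 4 treats bipartite and highly connected networks. In Sect. 5 we encode linear inequalities by networks, and in Sect. 6 we construct the linear systems to be encoded. The main theorem is proved in Sect. 7. Section 8 lists some remaining questions.

## 2 Preliminaries

The dimension $d\ge2$ is fixed, $[q]=\{1,\dots,q\}$, and logarithms are binary. A *network* consists of a graph $G=(V,E)$, a placement $p:V\to\mathcal R^d$, and a set of anchors. The placement is in *general position* if any $d+1$ or fewer of its points are affinely independent.

A *realization* in $\mathcal R^h$, $h\ge d$, is a map $x:V\to\mathcal R^h$ with $x_i=(p_i;\mathbf 0)$ for all anchors and $\|x_i-x_j\|=\|p_i-p_j\|$ for all $ij\in E$. A node $i$ is *localized* if $x_i=(p_i;\mathbf 0)$ in every realization in every dimension. The network is *uniquely localizable* if all its nodes are localized.

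Let $P$ be the matrix whose columns are the sensor positions. Put $\hat p_i=(p_i;\mathbf 0)$ for an anchor and $\hat p_i=(\mathbf 0;e_i)$ for a sensor, where $e_i$ is a standard unit vector. The SDP relaxation asks for

$$Z=\begin{pmatrix}I_d&X\\X^{\rm T}&Y\end{pmatrix}\succeq\mathbf 0,\qquad(\hat p_i-\hat p_j)^{\rm T}Z(\hat p_i-\hat p_j)=\|p_i-p_j\|^2\quad\forall\, ij\in E.$$

Its solutions correspond to realizations in arbitrary dimensions [18]. A dual slack matrix has the form

$$U=\begin{pmatrix}V_0&\mathbf 0\\\mathbf 0&\mathbf 0\end{pmatrix}+\sum_{ij\in E}\omega_{ij}(\hat p_i-\hat p_j)(\hat p_i-\hat p_j)^{\rm T}\succeq\mathbf 0,\tag{1}$$

and it is optimal if $(I_d,P)U=\mathbf 0$. The network is *strongly localizable* if the rank of some optimal $U$ equals the number of sensors. This implies unique localizability [18].

**Definition 1** *To promote a set of sensors is to declare them anchors, leaving $G$ and $p$ unchanged. The anchor number of a network is the least size of a set whose promotion makes it uniquely localizable.*

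The *lateration closure* of a set of nodes is obtained by repeatedly adding a node that has at least $d+1$ neighbors in the current set.

## 3 A test for localizability

It is convenient to describe the displacement of each node by an affine function.

**Definition 2** *A lift consists of affine functions $\varphi_i:\mathcal R^d\to\mathcal R$, $i\in V$, and a matrix $H\succeq\mathbf 0$ indexed by $V$, such that $\varphi_i=0$ for every anchor and*

$$\varphi_i(p_i)=H_{ii}\quad\forall\, i\in V,\qquad\varphi_i(p_j)+\varphi_j(p_i)=2H_{ij}\quad\forall\, ij\in E.\tag{2}$$

We write $g_i=H_{ii}$. If $\varphi_j=0$, then row $j$ of $H$ vanishes, and so $\varphi_i(p_j)=0$ for every neighbor $i$ of $j$. This gives the *lateration rule*: if the functions of $d+1$ affinely independent neighbors of $i$ are zero, then $\varphi_i=0$.

**Proposition 1**

1. *A realization $x$ gives a lift in which $H$ is the Gram matrix of the displacements $x_i-(p_i;\mathbf 0)$ and $\varphi_i(y)=\|x_i-(y;\mathbf 0)\|^2-\|p_i-y\|^2$.*
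2. *If every lift has $H=\mathbf 0$, then the network is strongly localizable.*
3. *Suppose that a lift has $\varphi_i=0$ outside a set $S$, and that the principal submatrix $H_S$ is positive definite. Then no node of $S$ is localized.*

*Proof* Write $\varphi_i(y)=H_{ii}+2v_i^{\rm T}(p_i-y)$, with $v_i=\mathbf 0$ at the anchors. The edge equations in (2) become

$$H_{ii}+H_{jj}-2H_{ij}+2(v_i-v_j)^{\rm T}(p_i-p_j)=0.\tag{3}$$

For 1, the vector $v_i$ consists of the first $d$ coordinates of the displacement, and the left side of (3) is $\|x_i-x_j\|^2-\|p_i-p_j\|^2=0$.

For 2, consider the symmetric matrices $H$, indexed by the sensors and extended by zeros, for which (3) has a solution $v$. They form a linear space that meets the semidefinite cone only at $\mathbf 0$. Its orthogonal complement therefore contains some $W\succ\mathbf 0$. By linear duality,

$$W=\sum_{ij\in E}\omega_{ij}(e_i-e_j)(e_i-e_j)^{\rm T},\qquad\sum_{j:\,ij\in E}\omega_{ij}(p_i-p_j)=\mathbf 0\quad\text{for every sensor } i,$$

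where $e_i=\mathbf 0$ for anchors. With these weights, the lower right block of (1) is $W$, and the second equation says that the upper right block is $-PW$. Choose $V_0$ so that the upper left block is $PWP^{\rm T}$. Then $U=(-P;I)W(-P;I)^{\rm T}$ is optimal and has the required rank.

For 3, take $t>0$ so small that $(tH_{ij}-t^2v_i^{\rm T}v_j)_{i,j\in S}$ is positive definite. It is the Gram matrix of nonzero vectors $u_i$. Put $u_i=\mathbf 0$ outside $S$, and let $x_i=(p_i+tv_i;u_i)$. The change in a squared edge length is $t$ times the left side of (3). Hence $x$ is a realization, and it moves every node of $S$. □

## 4 Bipartite and highly connected networks

We first show that the relaxation can be as weak as trilateration on an open set of placements.

**Theorem 1** *Every bipartite graph has a nonempty open set of placements in $\mathcal R^d$ with the following property: for every anchor set $A$, the set of localized nodes is the lateration closure of $A$.*

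*Proof* Put the two sides of the graph on two parallel hyperplanes, so that any $d$ or fewer points of one side are affinely independent. For each node $i$ and each set $T$ of at most $d$ of its neighbors, there is an affine function $\varphi_{i,T}$ with

$$\varphi_{i,T}(p_i)=1,\qquad\varphi_{i,T}(p_j)=0\ \ (j\in T),\qquad|\varphi_{i,T}(p_j)|<1/|V|\ \ (ij\in E).$$

Indeed, we may take the function that vanishes on the opposite hyperplane. The points of $T\cup\{i\}$ are affinely independent, so such a function still exists after a small perturbation. There are finitely many pairs $(i,T)$. Thus all these functions exist on a nonempty open set of placements in general position.

Fix such a placement, and let $\bar A$ be the closure of $A$. Its nodes are localized, by the lateration rule and Proposition 1(1). A node $i\notin\bar A$ has a set $T$ of at most $d$ neighbors in $\bar A$, and we put $\varphi_i=\varphi_{i,T}$. Put $\varphi_i=0$ on $\bar A$. Define $H$ by (2) on the diagonal and the edges, and by zero elsewhere. The rows indexed by $\bar A$ vanish. The remaining submatrix has unit diagonal and is strictly diagonally dominant. Now apply Proposition 1(3). □

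**Corollary 1** *Let $\kappa>d$, and consider networks with $n$ nodes and no initial anchors.*

1. *If the minimum degree is at least $\kappa$ and the placement is in general position, then at most $(d+1)n/(\kappa+1)$ anchors suffice for strong localizability.*
2. *If $2\kappa$ divides $n$, then some $\kappa$-connected graph has anchor number at least $d(n/(2\kappa)-1)$ on a nonempty open set of placements.*

*Proof* Part 1 combines known arguments [1,3]. Order the nodes at random, and promote those with at most $d$ earlier neighbors. Each node is promoted with probability at most $(d+1)/(\kappa+1)$. The lateration rule then makes every lift zero.

For 2, take $n/(2\kappa)$ copies of $K_{\kappa,\kappa}$. Join one side of each copy other than the first to a fixed side of the first by a perfect matching. The result is bipartite and $\kappa$-connected. Suppose that a copy other than the first contains fewer than $d$ anchors. Each of its nodes has at most one outside neighbor, so none of its sensors enters the lateration closure. Apply Theorem 1. □

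For comparison, three anchors make a generic 6-connected network uniquely realizable in the plane [13].

## 5 Networks that encode linear inequalities

From now on there are $d+1$ original anchors, with nominal positions

$$a_1=\mathbf 0,\quad a_2=e_1,\quad a_3=e_2,\quad a_j=d\,e_{j-1}\quad(4\le j\le d+1).$$

Let $h_j$ be the altitude of this simplex from $a_j$. Then $h_2=h_3=1$ and $h_1^2=1/\rho$, where $\rho=2+(d-2)/d^2\in[2,3)$. Let $\eta>0$ be small. We use two kinds of sensors.

A *hinge of color* $j\in\{1,2,3\}$ is adjacent to all original anchors except $a_j$. Its nominal position is

$$\eta a_j+\tfrac{1-\eta}{2}(a_1+a_2+a_3-a_j).$$

In the plane, this is just inside the midpoint of the side opposite $a_j$.

A *junction* is adjacent to one hinge of each color and to $a_4,\dots,a_{d+1}$. Its nominal position is $\beta_1a_1+\beta_2a_2+\beta_3a_3$, where $\beta$ is determined by its *type* $c$:

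| type $c$ | $\beta$ | $(\beta_j(2\beta_j-1))_{j=1,2,3}$ |
|---|---|---|
| $(1,4,-1)$ | $(-1,8,3)/10$ | $3c/25$ |
| $(-1,4,-1)$ | $(1,6,1)/8$ | $3c/32$ |
| $(-4,-4,1)$ | $(4,4,9)/17$ | $9c/289$ |
| $(1,-4,-4)$ | $(9,4,4)/17$ | $9c/289$ |

There are no other edges. A placement is *admissible* if every node, including each anchor, is within $\eta^2$ of its nominal position. The next proposition says that a junction of type $c$ acts as the inequality $\sum_j c_jg_j\ge0$.

**Proposition 2** *There is a constant $C=C(d)$ such that the following holds for all sufficiently small $\eta$ and all admissible placements. Let $o$ be a junction of type $c$, and label its hinges $1,2,3$ by color.*

1. *Every lift satisfies $\sum_jc_jg_j\ge-C\eta\max_jg_j$.*
2. *Suppose that $g_1,g_2,g_3\ge0$ and $\sum_jc_jg_j>C\eta\max_jg_j$. Then these four sensors and the original anchors have a lift with these values of $g_j$, with $H$ diagonal, and with $g_o>0$.*
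3. *Every realization in $\mathcal R^d$ leaves the four sensors in place.*

*Proof* Let $b_j$ be the barycentric coordinate functions of the actual anchor simplex. The function of a hinge vanishes at its $d$ adjacent anchors, so it is determined by $g_j$:

$$\varphi_j(y)=g_j\,b_j(y)/b_j(p_j).\tag{4}$$

The edge equations at $o$ say that $\varphi_o$ vanishes at its adjacent original anchors and that

$$\varphi_o(p_j)=2H_{oj}-g_j\,b_j(p_o)/b_j(p_j),\qquad j=1,2,3.\tag{5}$$

The $d+1$ neighbors of $o$ are within $O(\eta)$ of a fixed nondegenerate simplex. Let $\lambda_j$ be the barycentric coordinate of $p_o$ at hinge $j$, with respect to these neighbors. Evaluating at $\eta=0$ shows that $\lambda_j=1-2\beta_j+O(\eta)$. Also, $b_j(p_j)=\eta+O(\eta^2)$ and $b_j(p_o)=\beta_j+O(\eta^2)$. Since $\varphi_o$ is affine, (5) gives

$$g_o=2\sum_j\lambda_jH_{oj}+\frac1\eta\sum_j\tilde c_jg_j,\qquad\tilde c_j=\beta_j(2\beta_j-1)+O(\eta).\tag{6}$$

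By the table, $\tilde c$ is a fixed positive multiple of $c$, up to $O(\eta)$.

For 1, use $|H_{oj}|\le\sqrt{g_og_j}$ to obtain

$$\frac1\eta\sum_j\tilde c_jg_j\ \ge\ g_o-2\sqrt{g_o}\sum_j|\lambda_j|\sqrt{g_j}\ \ge\ -\Big(\sum_j|\lambda_j|\sqrt{g_j}\Big)^2.$$

The last square is $O(\max_j g_j)$, as required.

For 2, put $H_{oj}=0$. Define the hinge functions by (4), and define $\varphi_o$ by its prescribed values at the $d+1$ neighbors. If $C$ is large enough, then $g_o>0$ by (6).

For 3, consider the lift of a realization $x$ in $\mathcal R^d$. Each hinge either stays in place or is reflected in the hyperplane of its anchors. Let $F$ be the set of reflected hinges. Then $g_j=4\eta^2h_j^2(1+O(\eta))$ for $j\in F$, and $g_j=0$ otherwise.

The displacement of $o$ is $O(1)$, so $H_{oj}=O(\eta)$. By (5), $\varphi_o$ is $O(\eta)$ at all $d+1$ neighbors. Its gradient $-2(x_o-p_o)$ is therefore $O(\eta)$. It follows that $g_o$ and $H_{oj}$ are $O(\eta^2)$, and (6) yields

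$$\sum_{j\in F}c_jh_j^2=O(\eta).$$

For each of the four types, no nonempty subfamily of $(c_1,\rho c_2,\rho c_3)$ has sum zero, because $2\le\rho<3$. Hence $F=\emptyset$ when $\eta$ is small. The lateration rule then fixes $o$. □

## 6 A hard family of linear systems

This section supplies the linear systems to be encoded, and it involves no geometry.

**Proposition 3** *Fix $\theta\in(0,1)$. From a 3-CNF formula $\psi$ one can compute in polynomial time an integer matrix $M$ and a set $I$ of $q$ of its rows, with $q$ larger than any prescribed constant. The dimensions of $M$ and the absolute values of its entries are at most $q^{O(1)}$, and the following hold.*

1. *If $\psi$ is satisfiable, then some probability vector $z$ with at most $q^\theta$ nonzero entries in $I$ satisfies $z^{\rm T}M=-\mathbf 1^{\rm T}$.*
2. *If $\psi$ is unsatisfiable, then for every $J\subseteq I$ with $|J|\le q^{1-\theta}$ there is a probability vector $y$ with $(My)_i\ge1$ for all rows $i\notin I\setminus J$.*

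The idea is to hash the variables of $\psi$ repeatedly until one symbol remains. If each symbol has few possible values, then the hashing can be undone with small error. This turns locally consistent distributions into a global assignment.

### 6.1 Hashing and decoding

We use the following theorem of Guruswami, Umans and Vadhan [12]. Fix $\nu>0$. For all $s$, $2\le K_1\le2^s$ and $0<\delta<1$, there are maps $\Gamma_1,\dots,\Gamma_D$ from $\{0,1\}^s$ to a set of size at most $D^2K_1^{1+\nu}$, with $D=O((s\log K_1/\delta)^{1+1/\nu})$, such that

$$\big|\{(t,\Gamma_t(y)):t\in[D],\ y\in S\}\big|\ge(1-\delta)D|S|\qquad\text{whenever }|S|\le K_1.\tag{7}$$

The maps can be evaluated in time polynomial in $s$ and $D$. We call $t$ the *seed*.

**Proposition 4** *Assume (7), and let $K_0/\delta+1\le K_1$. Let $\mu$ be a distribution on $\{0,1\}^s$, and let $\mathcal L_1,\dots,\mathcal L_D$ be sets of size at most $K_0$. Then there are maps $\Delta_t$ such that, for $y\sim\mu$ and an independent uniform seed $t$,*

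$$\Pr[\Gamma_t(y)\in\mathcal L_t\text{ and }\Delta_t(\Gamma_t(y))\ne y]\le3\delta.$$

*Proof* Let $S$ consist of the $y$ with $\Gamma_t(y)\in\mathcal L_t$ for at least $2\delta D$ seeds. Points outside $S$ contribute at most $2\delta$. If $S'\subseteq S$ and $|S'|\le K_1$, then

$$(1-\delta)D|S'|\le DK_0+(1-2\delta)D|S'|,$$

so $|S'|\le K_0/\delta$. Consequently $|S|\le K_0/\delta$.

List $S$ as $y_1,y_2,\dots$ in order of nonincreasing probability. Let $\Delta_t(a)$ be the first $y_i$ with $\Gamma_t(y_i)=a$, and let it be arbitrary if there is none. Let $n_i$ be the number of seeds for which $y_i$ is decoded wrongly. Applying (7) to initial segments gives $\sum_{i\le j}n_i\le\delta Dj$ for all $j$. Summation by parts yields $\sum_i\mu(y_i)n_i\le\delta D$. □

### 6.2 The constraint system

By the PCP theorem [5], we may assume that $\psi$ is either satisfiable or such that every assignment violates a fixed positive fraction of its clauses. We may also assume that each clause has three distinct variables and, by padding, that the number $m$ of variables is sufficiently large. Put

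$$\nu=\theta/3,\quad B=2^{\lceil\sqrt{\log m}\rceil},\quad r=\lceil C_0\log m\rceil,\quad\Sigma=\{0,1\}^r,\quad Q=2^r,\quad K_0=Q^{1-2\nu}.$$

The constant $C_0$ is chosen below. Since $r\le B$ for large $m$, the exponents hidden in this subsection depend on $\nu$ but not on $C_0$.

We apply (7) with $K_1=\lfloor Q^{1-\nu}\rfloor$, domain $\Sigma^2$ or $\Sigma^B$, and $1/\delta=B^{O(1)}$. Then $D=B^{O(1)}=Q^{o(1)}$. So the range can be identified with a subset of $\Sigma$, and Proposition 4 applies.

All variables of our system take values in $\Sigma$. We start with the variables of $\psi$ and impose its clauses on their first bits. Every further variable is defined as a function of one or two earlier ones, and its defining equation is also a constraint.

A *hash tree* of arity $b$ is a complete $b$-ary tree whose leaves carry given variables, possibly repeated. A node of height $j\ge1$ carries one new variable for each $(t_1,\dots,t_j)\in[D]^j$. Its value is $\Gamma_{t_j}$ applied to the variables that its children carry for $(t_1,\dots,t_{j-1})$. We use two levels of trees, which keeps the size polynomial.

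*The outer tree* has the variables of $\psi$ at its leaves, arity $B$, depth $L=\lceil\log m/\log B\rceil$, and $\delta=1/B$. Fix a node and the seeds below it. Compute the $D$ corresponding variables of that node from the $B$ child variables by a circuit with $B^{O(1)}$ gates. Each gate is a $\Sigma$-valued variable that depends on one or two earlier ones. The children and the gates, including the outputs, form a *block*. Choose a power of two $N=B^{O(1)}$ that is at least the size of every block. In particular, $N\ge B$.

*An inner tree* is built for each block. It is binary, its $N$ leaves carry all the variables of the block, and it uses $\delta=\tau:=N^{-4}$.

There are $B^{O(L)}=m^{O(1)}$ blocks. Each inner tree has $B^{O(\log N)}=m^{O(1)}$ variables. The total number $w$ of variables is thus $m^{O(1)}$, and we choose $C_0$ so that $w\le Q^\nu$.

**Definition 3** *A sparse local family assigns to each set $T$ of at most four variables a distribution $\mu_T$ on the assignments to $T$ that satisfy all constraints inside $T$, subject to two conditions. For $S\subset T$, the marginal of $\mu_T$ on $S$ is within total variation distance $\tau$ of $\mu_S$. For each variable $v$, the support of $\mu_{\{v\}}$ has size at most $K_0$.*

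**Proposition 5** *If a sparse local family exists, then $\psi$ is satisfiable.*

*Proof* For variables $u,v$, define

$$e(u|v)=3\tau+\min_{f:\Sigma\to\Sigma}\mu_{\{u,v\}}[u\ne f(v)].$$

We record three facts.

(i) *We have $e(u|v')\le e(u|v)+e(v|v')$.* Compose the two optimal functions and take a union bound under $\mu_{\{u,v,v'\}}$. The three changes of distribution cost $3\tau$.

(ii) *For each $v$ there is a random assignment $Y$ to all variables such that, whenever $1\le|S|\le3$, the law of $Y_S$ is within $\sum_{u\in S}e(u|v)$ of $\mu_S$.* Draw a value from $\mu_{\{v\}}$ and apply the optimal function for each $u$. Comparing under $\mu_{S\cup\{v\}}$ bounds the distance by $2\tau+\sum_{u\in S}(e(u|v)-2\tau)$.

(iii) *Let $v_t=\Gamma_t(u_1,\dots,u_b)$, $t\in[D]$, be one step of a hash tree. Suppose that there is a random $y\in\Sigma^b$ such that, for all $i$ and $t$, the laws of $(y_i,\Gamma_t(y))$ and $\Gamma_t(y)$ are within $\xi$ of $\mu_{\{u_i,v_t\}}$ and $\mu_{\{v_t\}}$. Then*

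$$\mathbb E_t\,e(u_i|v_t)\le3\tau+2\xi+3\delta.$$

To see this, apply Proposition 4 with $\mathcal L_t$ the support of $\mu_{\{v_t\}}$, and predict $u_i$ by the $i$th component of $\Delta_t(v_t)$. The event $\Gamma_t(y)\notin\mathcal L_t$ costs $\xi$, and passing to $\mu_{\{u_i,v_t\}}$ costs another $\xi$.

Now consider an inner tree. Its defining equations involve at most three variables. Hence (iii) applies with $y$ drawn according to $\mu_{\{u_1,u_2\}}$ and $\xi=2\tau$, and gives the bound $10\tau$. Sum along each path from a leaf to the root using (i), and then sum over the leaves. For some choice of seeds, the root variable $v$ satisfies

$$\sum_{u\text{ in the block}}e(u|v)\le10\tau N\log N\le N^{-2}.$$

By (ii), we obtain a random assignment to the block whose marginals on at most three variables are within $N^{-2}$ of the given distributions. It satisfies all gate equations of the block with probability at least $1-1/N$.

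Let $y$ be the restriction of this assignment to the $B$ children. It meets the hypothesis of (iii) for the outer step, with $\xi=N^{-2}+N^{-1}\le2/B$. The resulting bound is at most $8/B$, and this holds for every block. By (i), every variable $u$ of $\psi$ satisfies $\mathbb E\,e(u|v)\le8L/B$, where $v$ is the outer root variable for uniformly random seeds.

Choose these seeds at random and apply (ii). The resulting assignment violates each clause with probability at most $24L/B=o(1)$. By our assumption on $\psi$, it is satisfiable. □

### 6.3 Proof of Proposition 3

The rows of $M$ are the pairs $(T,a)$, where $T$ is a possibly empty set of at most four variables and $a\in\Sigma^T$ satisfies all constraints inside $T$. Let $W$ be the number of sets $T$, and let $I$ consist of the rows with $|T|=1$. No constraint involves only one variable, so $q=wQ$. Hence

$$w\le q^\theta,\qquad q^{1-\theta}\le Q^{(1+\nu)(1-3\nu)}\le K_0.$$

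For $S\subsetneq T$ and $a'\in\Sigma^S$, consider the linear form

$$z_{S,a'}-\sum_{a:\ a|_S=a'}z_{T,a},\tag{8}$$

where missing rows count as zero. Let the columns of $M_0$ be the coefficient vectors of these forms and their negatives. Put

$$M=\Lambda M_0-\mathbf 1\mathbf 1^{\rm T},\qquad\Lambda=8WQ^3/\tau.$$

The dimensions and entries are bounded by $q^{O(1)}$, and $q=m^{O(1)}$.

Suppose that $\psi$ is satisfiable. Extend a satisfying assignment to all variables, and let $z$ be uniform on the $W$ rows that agree with it. All forms (8) vanish, and $z$ has $w$ nonzero entries in $I$. This proves 1.

Suppose that the conclusion of 2 fails for some $J$. By the minimax theorem, some probability vector $z$ vanishes on $I\setminus J$ and has all entries of $z^{\rm T}M$ less than 1. Every form (8) then has absolute value less than $2/\Lambda$. Taking $S=\emptyset$ shows that the rows of each set $T$ have total mass at least $1/W-4/\Lambda\ge1/(2W)$. Normalize $z$ on these rows to obtain $\mu_T$. The marginal errors are at most $2WQ^3\cdot2/\Lambda\le\tau$. Each $\mu_{\{v\}}$ has support of size at most $|J|\le K_0$. By Proposition 5, $\psi$ is satisfiable. □

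## 7 Hardness of anchor placement

We can now state the main result. Throughout, $n$ counts the sensors before any promotion.

**Theorem 2** *Fix $d\ge2$ and $\varepsilon\in(0,1/2)$. From a 3-CNF formula $\psi$ one can compute in polynomial time a graph with $d+1$ anchors and $n$ sensors, together with rational nominal positions in $\mathcal R^d$. The following hold for every placement that puts each node within $n^{-\varepsilon}$ of its nominal position.*

1. *If $\psi$ is satisfiable, then promoting some set of at most $n^\varepsilon$ sensors makes the network strongly localizable.*
2. *If $\psi$ is unsatisfiable, then after promoting any set of at most $n^{1-\varepsilon}$ sensors, at most $\varepsilon n$ of the $n$ sensors are localized.*
3. *In both cases, the network has a unique realization in $\mathcal R^d$ without any promotion. Moreover, at least $n/6$ sensors must be promoted before the lateration closure of the anchors contains every node.*

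### 7.1 The basic unit

Apply Proposition 3 with $\theta=\varepsilon/2$, and identify $I$ with $[q]$. Choose an integer $R$ with $q\le R\le q^{O(1)}$ that bounds the dimensions of $M$ and the absolute values of its entries. Put $\ell=4R^2$ and $\eta=\ell^{-5}$. Consider the following system in nonnegative variables $y$ and $s_1,\dots,s_q$:

$$\begin{aligned}(My)_i&\ge0&&i\notin I,\\(My)_i+s_i&\ge0&&i\in I,\\(R+2)\mathbf 1^{\rm T}y-s_i&\ge0&&i\in I.\end{aligned}\tag{9}$$

Forcing $s_i=0$ switches on row $i$ of $M$.

Write each left side as a signed sum $v_1\pm v_2\pm\cdots$ of variables, repeated according to their coefficients. Add a term $+y_1$ at the start and a term $-y_1$ at the end, and list the positive terms before the negative ones. There are at most $\ell$ terms. Let $S_j$ be the sum of the first $j$ signed terms. Replace the inequality by the following chain, with new nonnegative variables for each row:

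$$\begin{aligned}v_1-4t_1-4f_1&\ge0,\\\pm v_j+4t_{j-1}-u_j&\ge0&&j\ge2,\\-4f_j-4t_j+u_j&\ge0&&j\ge2.\end{aligned}\tag{10}$$

Give color 1 to the variables of (9) and to $f_j$ for $j\ge2$. Give color 2 to the $t_j$, and color 3 to the $u_j$ and $f_1$. Every inequality in (10) now has one of the four types of Sect. 5.

The *unit* has a hinge for each variable and a junction for each inequality in (10). The hinges $s_1,\dots,s_q$ are its *ports*, and its other sensors are *inner*. In a lift, we identify each variable with the value $g$ of its hinge. The next two propositions hold for all admissible placements.

**Proposition 6** *If $\psi$ is satisfiable, then there is a set $J^*\subseteq[q]$ with $|J^*|\le q^\theta$ such that every lift with $s_i=0$ for all $i\in J^*$ vanishes on the whole unit.*

*Proof* Let $J^*$ be the support in $I$ of the vector $z$ from Proposition 3(1). Let $\gamma$ be the largest value of a hinge of the unit, and put $\xi=C\eta\gamma$. By Proposition 2(1), each left side in (10) is at least $-\xi$.

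Induction along a chain gives

$$u_j\le S_j+(2j-2)\xi,\qquad 0\le4(t_j+f_j)\le S_j+(2j-1)\xi.$$

In particular, every left side in (9) is at least $-2\ell\xi$. Averaging the first two groups of rows with weights $z$ gives $\mathbf 1^{\rm T}y\le2\ell\xi$. The third group then gives $s_i\le2\ell^2\xi$, so every chain variable is at most $4\ell^3\xi$. Thus

$$\gamma\le4\ell^3\xi=4C\ell^{-2}\gamma.$$

Since $\ell$ is large, $\gamma=0$. The hinge functions vanish by (4), and the junction functions vanish by the lateration rule. □

**Proposition 7** *Suppose that $\psi$ is unsatisfiable, and let $J\subseteq[q]$ with $|J|\le q^{1-\theta}$. Then the unit has a lift in which $H$ is diagonal, $g>0$ at every inner sensor, $s_i=0$ for $i\in J$, and $s_i=R+1$ for $i\notin J$.*

*Proof* Take $y$ from Proposition 3(2), and mix it with the uniform vector, giving the latter weight $1/(2R+2)$. Every entry of the new $y$ is at least $1/\ell$. With the stated values of $s$, every left side in (9) is at least $1/2$. The partial sums first increase and then decrease, so $1/\ell\le S_j\le\ell^2$.

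Put $\zeta=1/(7\ell^2)$ and

$$f_j=\zeta,\qquad4t_j=S_j-6j\zeta,\qquad u_j=S_j-(6j-5)\zeta.$$

These numbers are positive, and all variables are at most $\ell^2$. Every left side in (10) is at least $\zeta$, which exceeds $C\eta\ell^2$ for large $\ell$. Apply Proposition 2(2) at each junction. The resulting lifts agree at shared hinges by (4). □

### 7.2 Proof of Theorem 2

A single unit does not give the theorem. It has many more sensors than ports, and its inner sensors can also be promoted. We deal with both problems by arranging units along the lines of a grid.

Choose a constant $c_1$ such that $\ell^{10}$ and the number of sensors in a unit are at most $q^{c_1}$. Put $k=\lceil2(c_1+1)/\varepsilon\rceil$. Create a hinge of color 1 for each point of $[q]^k$. For each axis-parallel line of this grid, create a unit whose ports are the $q$ hinges of that line, in coordinate order. Different units have disjoint inner sensors, and all use the same original anchors. For large $q$,

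$$q^k\le n\le q^{k+c_1}.$$

The construction takes polynomial time. Since $n^{-\varepsilon}\le q^{-c_1}\le\eta^2$, every placement allowed in the theorem is admissible.

*Part 1.* Promote the ports in $(J^*)^k$. There are at most $q^{\theta k}\le n^\varepsilon$ of them. Consider any lift of the resulting network. If it vanishes on $[q]^j\times(J^*)^{k-j}$, then Proposition 6, applied to the lines in direction $j+1$, shows that it vanishes on $[q]^{j+1}\times(J^*)^{k-j-1}$. Hence it vanishes on all ports, and then on all units. By Proposition 1(2), the network is strongly localizable.

*Part 2.* Let $A$ be the promoted set, and put $K=\lfloor q^{1-\theta}\rfloor$. Mark each port in $A$. Also mark all ports of every unit that has an inner sensor in $A$. The number of marked ports is at most

$$q|A|\le q^{k(1-\varepsilon)+c_1+1}\le q^{k(1-\theta)}<(K+1)^k.$$

As in [7], a dimension count gives a nonzero real polynomial in $k$ variables, of degree at most $K$ in each, that vanishes at all marked ports. Call a port *dead* if the polynomial vanishes there. Call a unit dead if all its ports are dead. The other ports and units are *live*.

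By the Schwartz–Zippel bound, the fraction of dead ports is at most $kK/q\le kq^{-\theta}\le\varepsilon$. The lines in each direction partition the ports, so the fraction of dead units is also at most $\varepsilon$. Let $S$ consist of the live ports and the inner sensors of the live units. Then $|S|\ge(1-\varepsilon)n$ and $S\cap A=\emptyset$.

On the line of a live unit, the polynomial is nonzero and has degree at most $K$. So the unit has at most $K$ dead ports, and we give it the lift of Proposition 7 for that set of ports. Give each dead unit the zero lift. These choices agree at shared ports. A dead port has value zero in every unit. A live port belongs only to live units, and it has value $R+1$ in each of them.

We obtain a lift of the promoted network whose functions vanish outside $S$, and whose matrix is diagonal and positive on $S$. By Proposition 1(3), no sensor of $S$ is localized.

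*Part 3.* Every hinge is adjacent to a junction, so Proposition 2(3) gives unique realizability in $\mathcal R^d$.

Pair each hinge $f_j$ with its only adjacent junction. Both members of a pair have exactly $d+1$ neighbors, one of which is the other member. Neither can enter the lateration closure unless one of them is promoted. The pairs are disjoint, and there is one for each term of each chain. Each term accounts for at most six sensors, namely $v_j,t_j,u_j,f_j$ and two junctions. There are therefore at least $n/6$ pairs. □

**Corollary 2** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. Unless* P = NP, *no polynomial time algorithm approximates the anchor number within a factor $n^{1-\varepsilon}$. This holds for networks that have $d+1$ anchors, are uniquely realizable in $\mathcal R^d$, and are given with their true positions, which are in general position and have rational coordinates of $O(\log n)$ bits. The same bound holds if the goal is strong localizability, or the localization of a fixed positive fraction of the sensors.*

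*Proof* Apply Theorem 2 with a parameter $\varepsilon'$ smaller than both $\varepsilon/2$ and the required fraction. Place the nodes one at a time within $n^{-\varepsilon'}$ of their nominal positions, avoiding the $O(n^d)$ affine spans of at most $d$ earlier nodes. A rational grid of polynomial size always contains a suitable point. For each of the three goals, the optimum is at most $n^{\varepsilon'}$ if $\psi$ is satisfiable, and it exceeds $n^{1-\varepsilon'}$ otherwise. □

## 8 Conclusion

For arbitrary measurement graphs, we have shown that the anchor placement problem of So and Ye admits no polynomial time approximation within $n^{1-\varepsilon}$ unless P = NP. This contrasts with the constant ratio available for generic unique realizability in the plane. We have also shown that no fixed connectivity reduces the worst-case anchor number below a linear function of $n$.

Both constructions use a great deal of freedom in choosing the edges and the positions. In Theorem 2, for instance, the sensors cluster near seven points and the original anchors have large degree. It remains open whether a good approximation is possible for unit disk networks, or when the positions are drawn independently from a fixed smooth distribution.

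## References

1. Ackerman, E., Ben-Zwi, O., Wolfovitz, G.: Combinatorial model and bounds for target set selection. Theor. Comput. Sci. **411**, 4017–4022 (2010)
2. Alfakih, A.Y.: On bar frameworks, stress matrices and semidefinite programming. Math. Program. **129**, 113–128 (2011)
3. Alfakih, A.Y., Taheri, N., Ye, Y.: Toward the universal rigidity of general frameworks. arXiv:1009.1185 (2010)
4. Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theor. Comput. Sci. **209**, 237–260 (1998)
5. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
6. Aspnes, J., Goldenberg, D., Yang, Y.R.: On the computational complexity of sensor network localization. ALGOSENSORS 2004, LNCS **3121**, 32–44 (2004)
7. Balister, P., Bollobás, B., Lee, J., Narayanan, B.: Line percolation. arXiv:1403.6851 (2014)
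8. Biswas, P., Ye, Y.: Semidefinite programming for ad hoc wireless sensor network localization. Proceedings 3rd IPSN, pp. 46–54 (2004)
9. Chen, N.: On the approximability of influence in social networks. SIAM J. Discrete Math. **23**, 1400–1415 (2009)
10. Connelly, R., Gortler, S.J.: Universal rigidity of complete bipartite graphs. arXiv:1502.02278 (2015)
11. Fekete, Z., Jordán, T.: Uniquely localizable networks with few anchors. ALGOSENSORS 2006, LNCS **4240**, 176–183 (2006)
12. Guruswami, V., Umans, C., Vadhan, S.: Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM **56**(4), Article 20 (2009)
13. Jackson, B., Jordán, T.: Connected rigidity matroids and unique realizations of graphs. J. Combin. Theory Ser. B **94**, 1–29 (2005)
14. Jordán, T., Nguyen, V.-H.: On universally rigid frameworks on the line. Contrib. Discrete Math. **10**(2) (2015)
15. Király, Cs., Mihálykó, A.: Globally rigid augmentation of rigid graphs. SIAM J. Discrete Math. **36**(4) (2022)
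16. Merkle, R.C.: A digital signature based on a conventional encryption function. CRYPTO '87, LNCS **293**, 369–378 (1988)
17. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
18. So, A.M.-C., Ye, Y.: Theory of semidefinite programming for sensor network localization. Math. Program. Ser. B **109**, 367–384 (2007)
19. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. Proceedings 40th FOCS, pp. 465–474 (1999)
20. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. Preprint, arXiv:2612.12869 (2026)
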